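\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\VC}{VC}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hb}{\overline H}
\title{Replicable Learning with a Known Marginal:\\
Covering Dimension, Lists of Size $\VC+1$,\\ and the Exact Number of Shared Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A replicable learner uses a random seed that all of its runs share. A list-replicable learner has no shared seed and may return any member of a short list determined by the target. We determine how many seed values, and how long a list, realizable learning requires when the instance marginal is known. For every class and marginal, both answers are given by the covering dimension $D$ of the closure of the class in $L_1$. The optimal list size is $D+1$. With $K$ equally likely seeds, disagreement $\rho<1/2$ is attainable if $2\rho K>D$ and unattainable if $2\rho K<D$. Moreover, $D$ is at most the VC dimension $v$. Every VC class, even one of infinite Littlestone dimension, can therefore be learned to any accuracy with lists of $v+1$ hypotheses, or with $\log_2(v/\rho)+O(1)$ shared bits, and both bounds are tight. We also bound the samples needed. With $O(v/(\eta\rho))$ seeds, the sample size is essentially the $(1+\eta)$th power of the optimum for unlimited randomness. For classes of size $M$ and fixed list size $L$, the minimax rate is $\Theta(M^{1/L}\log(1/\delta)/\eps)$. For $K$ seeds, the exponent of $M$ is $1/\lceil2\rho K\rceil$ away from its jumps. Finally, bounded lists and bounded seeds force a $\log^*(1/\eps)$ overhead in VC dimension two.
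\end{abstract}
\tableofcontents

\section{Introduction}
Two runs of a replicable learner see independent samples and must usually return the same hypothesis \cite{ILPS}. They coordinate through a common random seed. Without a seed, one can still ask that the output fall in a short list depending only on the data distribution \cite{CMY,DPVV}. Seed length and list size both measure how much coordination a learning problem needs.

When the marginal is unknown, the VC dimension gives a poor account of either quantity. Finite Littlestone dimension is necessary \cite{ABLMM,CMY}, and even a finite class can need lists of size exponential in its VC dimension \cite{CCMY}. Zhang \cite{Zhang} showed that knowing the marginal changes the sample complexity. With unlimited shared randomness, a class of VC dimension $v$ then needs only about $v^{3/2}/(\eps\rho)$ samples. That paper also settles two cases of limited randomness. With no seed, the worst-case sample size is linear in the cardinality $M$ of the class. For $v=1$, a tree representation gives a learner with $O(1/\rho)$ seed values and no dependence on $M$. These results leave open how many seeds a general class needs, and how the sample size falls as seeds are added.

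\paragraph{Resolution of the seed and list questions.}
We answer the first question for every class and marginal, and the second in the minimax sense. The governing parameter is the topological dimension $D$ of the class. Learning to arbitrary accuracy becomes possible when the list size exceeds $D$, or when the number of seeds exceeds $D/(2\rho)$. Since $D\le v$, these thresholds are bounded independently of accuracy, cardinality, and Littlestone dimension. Below them, a finite class can still be learned, at the price of a root of its cardinality. We identify that root.

\paragraph{Two obstacles and the tools used for them.}
A finite sample confines the target only to a small ball. A short list therefore needs a partition of the class into accurate clusters such that \emph{every} small ball meets few clusters. Random partitions protect a typical target, and a general VC class has no tree or coordinate system in which to repair the others. We choose separators of minimum weight. Each separator lowers by one the exponent in a sum of powers of radii, and the process stops after $v+1$ rounds.

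The second obstacle is that each fixed seed is unstable at some targets. We stagger the cluster boundaries across seeds, so that at any target each of the first $D$ cluster colors destabilizes at most one seed. An intersection theorem from dimension theory shows that $D$ simultaneously unstable seeds cannot be avoided.

\paragraph{Contributions.}
Write $\eps$ for the error, $\delta$ for the failure probability, $\rho$ for the disagreement probability, $L$ for the list size, and $K$ for the number of seeds.
\begin{enumerate}[leftmargin=*,itemsep=.4em]
\item \textbf{A characterization for every class and marginal.} The optimal list size is $D+1$, and the seed threshold is $D/(2\rho)$, including the constant (Theorem~\ref{thm:dim}).
\item \textbf{Lists of size $v+1$ for all VC classes.} Every $L>v$ is attainable with $\widetilde O\bigl(v(CL/\eps)^{L/(L-v)}\bigr)$ samples. In the worst case $L=v$ is unattainable (Theorem~\ref{thm:vc}).
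\item \textbf{Nearly optimal seeds and samples together.} For fixed $\eta>0$, a seed of $\log_2(v/\rho)+O(1)$ bits suffices with $\widetilde O\bigl((v^{3/2}/(\eps\rho))^{1+\eta}\bigr)$ samples (Theorem~\ref{thm:fast}).
\item \textbf{The finite-class trade-off.} For fixed $L\le v$, the rate is $\Theta(M^{1/L}\log(1/\delta)/\eps)$, with no factor of $\log M$. In its dependence on $M$, a set of $K$ seeds is worth a list of size $\lceil2\rho K\rceil$ (Theorem~\ref{thm:finite}).
\item \textbf{An unavoidable overhead.} Already for $v=2$, a bounded list or seed set requires $\Omega(\log^*(1/\eps)/\eps)$ samples, although unlimited randomness permits $O(1/\eps)$ (Theorem~\ref{thm:star}).
\end{enumerate}

\paragraph{Reading order.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:modules} describes the learners and states their guarantees. Appendix~\ref{app:map} indexes the proofs, which occupy the remaining appendices.

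\paragraph{Related work.}
The closest work is \cite{Zhang}. Its deterministic rate is the case $L=1$ of our trade-off, and its VC-one learner attains our seed bound, up to a constant factor, when $v=1$. We borrow its device of rank-dependent radii. Theorem~\ref{thm:fast} uses its known-marginal learner as a black box and subsamples the seeds in the manner of Newman \cite{Newman}, as \cite{Zhang} does for the full Boolean class. The study of realizable finite-class rates goes back to Larsen et al.\ \cite{LMPS}.

Topological lower bounds on list size were introduced in \cite{CMY,DPVV} and developed in \cite{CCMY,Sphere}. Our lower bounds in Theorems~\ref{thm:dim} and~\ref{thm:finite} follow that approach. For finite classes and unknown marginals, Blondal et al.\ \cite{Simplicial} express list size as a simplicial covering dimension of the space of realizable distributions. Hopkins and Moran \cite{HM} relate seed length to the logarithm of list size for general statistical tasks. Chen et al.\ \cite{CBPV} give a list--sample trade-off for estimating coin biases. To our knowledge, no earlier result bounds the list size of a general class under a known marginal by a function of its VC dimension alone.

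The geometric tools are also inherited. That polynomial covering numbers bound topological dimension is a theorem of Pontryagin and Schnirelmann \cite{PS}. Lemma~\ref{lem:width} is a discrete form of Papasoglu's minimal-separator argument for Urysohn width \cite{Papasoglu}, with radii chosen as in Nabutovsky \cite{Nabutovsky}. Related graph decompositions appear in Linial and Saks \cite{LS}. The last step of Theorem~\ref{thm:star} is the shift-graph argument familiar from distributed coloring \cite{Linial}.

\section{Model and notation}\label{sec:model}
Fix a probability space $(X,p)$ and a nonempty class $H$ of measurable Boolean functions. The learner knows both. It receives a sample $S$ of $n$ independent points from $p$, labeled by an unknown target $h\in H$. Distances and diameters refer to
\[
d(f,g)=\Pr_{x\sim p}[f(x)\ne g(x)].
\]
An \emph{$r$-net} is a finite $F\subseteq H$ such that every member of $H$ is within distance $r$ of $F$. We assume that $r$-nets exist for all $r>0$, which is equivalent to ordinary learnability under $p$ \cite{BI}. The closure $\Hb$ of $H$ in $L_1(p)$ is then a compact metric space of Boolean functions. Put
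\[
D(H,p)=\dim\Hb\in\{0,1,\ldots,\infty\},
\]
where $\dim$ is the Lebesgue covering dimension, recalled in Appendix~\ref{app:inputs}.

\begin{definition}
An \emph{$(L,\eps,\delta)$-list learner} is a possibly randomized algorithm $A$ with the following property. For each target $h$ there is a set $\mathcal L(h)$ of at most $L$ functions, all within distance $\eps$ of $h$, such that $\Pr[A(S)\in\mathcal L(h)]\ge1-\delta$.

A \emph{$(K,\rho,\eps,\delta)$-seed learner} consists of deterministic maps $A(\cdot\,;s)$, for $s\in\{0,\ldots,K-1\}$, such that for each target $h$,
\[
\Pr[d(A(S;s),h)>\eps]\le\delta,\qquad \Pr[A(S;s)\ne A(S';s)]\le\rho .
\]
Here $s$ is uniform, and $S,S',s$ are independent.
\end{definition}

As in \cite{Zhang}, outputs are equal only if they agree on all of $X$, and all events considered are assumed measurable. The learners of Theorems~\ref{thm:dim}--\ref{thm:finite} are proper. All lower bounds allow arbitrary Boolean outputs. Throughout, $0<\eps,\delta\le1/2$ and $0<\rho<1/2$, and $\log$ is the natural logarithm.

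Labeling the same points by two targets shows that every event $E$ determined by one sample and independent randomness satisfies
\begin{equation}\label{eq:tv}
\bigl|\Pr\nolimits_h[E]-\Pr\nolimits_{h'}[E]\bigr|\le n\,d(h,h')\qquad(h,h'\in\Hb).
\end{equation}

\section{Learning modules and their guarantees}\label{sec:modules}
\subsection{Arbitrary classes: round an estimate to a colored cluster}\label{sec:cluster}
A \emph{cloud system} consists of a finite $F\subseteq H$, a radius $r_f>0$ for each $f\in F$, and an estimator $\hat g(S)\in F$. The \emph{cloud} of $f$ is $B_f=\{g\in F:d(f,g)\le r_f\}$. We require that each target $h$ have some $f\in F$ with
\begin{equation}\label{eq:cloud}
d(h,f)\le r_f,\qquad \Pr\nolimits_h[\hat g\in B_f]\ge1-\delta .
\end{equation}
Let $\Gamma$ be the graph on $F$ in which two distinct functions are adjacent if they lie in a common cloud. An \emph{$(L,K)$-clustering} partitions $F$ into clusters of diameter at most $\eps/2$ and gives each cluster a color in $\{1,\ldots,L\}$. Distinct clusters of one color must be at graph distance at least $2K$ in $\Gamma$.

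Fix a representative of each cluster. On seed $s$, the \emph{cluster learner} computes $\hat g$ and finds the least color that has a cluster within graph distance $s$ of $\hat g$. It returns the representative of that cluster. When $K=1$, this is simply the cluster containing $\hat g$.

\begin{theorem}[Dimension determines lists and seeds]\label{thm:dim}
Let $D=D(H,p)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are $(L,\eps,\delta)$-list learners for all $\eps,\delta$ if and only if $L\ge D+1$.
\item If $2\rho K>D$, there are $(K,\rho,\eps,\delta)$-seed learners for all $\eps,\delta$. If $2\rho K<D$, there is an $\eps>0$ for which no such learner exists with $\delta<1/(2K)$, whatever its sample size.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:dim} gives the proof. For example, homogeneous halfspaces in $\mathbb R^m$ under the standard Gaussian form a sphere of dimension $m-1$. Their optimal list size is $m$, and their seed threshold is $(m-1)/(2\rho)$.

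\subsection{VC classes: remove one dimension with each separator}
Take $F$ to be an $r$-net and $\hat g$ to be an empirical-risk minimizer over $F$. Delete a set of minimum weight so that the remaining components are small, and give those components one color. Repeat inside the deleted set with a new color. If $r$ is small enough, nothing remains after $L>v$ rounds.

\begin{theorem}[Lists of size $\VC+1$]\label{thm:vc}
Let $\VC(H)=v\ge1$, let $p$ be arbitrary, and let $L>v$ and $K\ge1$. Put
\[
r=\Bigl(\frac{\eps}{2^{16}LK}\Bigr)^{L/(L-v)},\qquad
n=\Bigl\lceil\frac3r\Bigl(v\log\frac{30}r+\log\frac1\delta\Bigr)\Bigr\rceil .
\]
With $n$ samples and $K$ seeds, the cluster learner has error at most $\eps$ with probability at least $1-\delta$, and disagreement at most $(L-1)/(2K)+2\delta$. For $K=1$ it is a deterministic $(L,\eps,\delta)$-list learner. Consequently $D(H,p)\le v$. For each $v$, some class and marginal attain equality.
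\end{theorem}
Appendix~\ref{app:width} gives the proof. In particular, $\lfloor v/(2\rho)\rfloor+1$ seeds always suffice. At $L=v+1$ the sample bound is polynomial in $1/\eps$ and exponential in $v$. At $L=2v$ it is polynomial in both. At $L\ge(1+1/\eta)v$ the exponent of $1/\eps$ is at most $1+\eta$.

\subsection{Nearly optimal samples: subsample the seeds of a more stable learner}
Run the known-marginal learner of \cite{Zhang} with disagreement well below $\rho$, and keep only $K$ of its seeds. These seeds need to work only on a net of targets. Check the output against a second estimate, which makes accuracy independent of the seeds kept.

\begin{theorem}[Few seeds and few samples]\label{thm:fast}
Let $\VC(H)=v\ge1$ and $n_0=v^{3/2}\log(2/\eps)/(\eps\rho)$. For every $p$ and every $K\ge4v/\rho$, there is a $(K,\rho,\eps,\delta)$-seed learner with sample size
\[
O\Bigl(n_0^{\,1+8v/(\rho K)}+\frac{\log(1/\delta)}\eps\Bigr).
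\]
\end{theorem}
Appendix~\ref{app:fast} gives the proof. For $0<\eta\le1$, taking $K\ge8v/(\eta\rho)$ makes the first term at most $n_0^{1+\eta}$. Both resources are then close to optimal. Fewer than $\log_2(v/\rho)-1$ bits fail in the worst case, by the preceding theorems. For small parameters, $\Omega(v^{3/2}/(\eps\rho))$ samples are needed even with unlimited randomness \cite{Zhang}.

\subsection{Finite classes: weight the separators by local uncertainty}
Now take $F=H$ and let $\hat g$ be the first consistent hypothesis. A common cloud radius would cost a factor $\log M$. We let the radius grow logarithmically with the population of the cloud, so that large clouds are paid for by the hypotheses they contain.

Let $N^{\rm list}(M,v)$ and $N^{\rm seed}(M,v)$ be the worst-case minimum sample sizes of the two kinds of learner. The worst case is over all marginals and all classes with $|H|\le M$ and $\VC(H)\le v$.

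\begin{theorem}[The cardinality exponent]\label{thm:finite}
Let $1\le L\le v$, $M\ge2^L$, and $\eps\le1/(6L)$. Put $k=\lfloor M^{1/L}\rfloor-1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For list size $L$,
\[
\frac{k}{6L\eps}\log\frac1{(L+1)\delta}\le N^{\rm list}(M,v)\le
\Bigl\lceil\frac{225LM^{1/L}}\eps\Bigl(2L+\log\frac2\delta\Bigr)\Bigr\rceil .
\]
\item Suppose $L-1<2\rho K<L$ and $\delta<1/(2K)$. With $\delta'=\min\{\delta,\ \rho/2-(L-1)/(4K)\}$,
\[
\frac{k}{6L\eps}\sqrt{1-\frac{2\rho K}L}\le N^{\rm seed}(M,v)\le
\Bigl\lceil\frac{225LKM^{1/L}}\eps\Bigl(2L+\log\frac2{\delta'}\Bigr)\Bigr\rceil .
\]
\end{enumerate}
The upper bounds need no assumption on the VC dimension.
\end{theorem}
Appendix~\ref{app:finite} gives the proof. For fixed $L$ and $\delta\le(L+1)^{-2}$, the rate in (a) is $\Theta(M^{1/L}\log(1/\delta)/\eps)$. As $2\rho K$ increases, the dependence on cardinality in (b) passes through $M,M^{1/2},\ldots,M^{1/v}$. Once $2\rho K>v$ it disappears, by Theorem~\ref{thm:vc}.

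\subsection{Sliding paths: bounded coordination costs samples}
For VC dimension one, a bounded seed set is compatible with the rate $O(1/\eps)$ \cite{Zhang}. To see that this does not extend, let the hypotheses be increasing paths in a graph of large girth. Sliding a path forward changes the target only slightly. A learner with few outputs must choose where its answer changes along the slide, and these choices color the graph.

\begin{theorem}[A log-star overhead]\label{thm:star}
For each integer $R\ge4$ there are a finite class of VC dimension at most two, a uniform marginal, and an accuracy $\eps_R$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\eps_R\to0$ and $\log^*(1/\eps_R)=O(R)$.
\item For $L\le R/4$, every $(L,\eps_R,\frac12)$-list learner and every $(L,\frac14,\eps_R,\frac14)$-seed learner uses more than $R/(64L^2\eps_R)$ samples.
\item With unlimited shared randomness, $O(1/\eps_R)$ samples suffice at $\rho=\delta=\frac14$.
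\end{enumerate}
\end{theorem}
Appendix~\ref{app:star} gives the proof.

\section{Conclusion}
Under a known marginal, one topological invariant determines both the list size and the seed threshold of a class. The VC dimension is its tight upper bound. Below the threshold, the minimax cost of a finite class is a root of its cardinality. A constant factor above the VC threshold, the sample size is already close to that of unlimited randomness.

We have not determined the worst-case dependence on $\eps$ for fixed $L>v\ge2$. It lies between $\log^*(1/\eps)/\eps$ and $\widetilde O(\eps^{-L/(L-v)})$. We also leave open the boundary case $2\rho K=D$, and whether list size exactly $v+1$ permits a sample size polynomial in $v$. No claim is made about running time.

\appendix
\section{Proof map and result index}\label{app:map}
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Upper bound & Lower bound & Appendix\\
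\midrule
Theorem~\ref{thm:dim} & Lemmas~\ref{lem:net}, \ref{lem:cluster}; (T2) & (T1), (T3) & \ref{app:dim}\\
Theorem~\ref{thm:vc} & Lemmas~\ref{lem:width}, \ref{lem:content}; \eqref{eq:haussler} & threshold products & \ref{app:width}\\
Theorem~\ref{thm:fast} & (Z); Lemma~\ref{lem:net}; \eqref{eq:haussler} & -- & \ref{app:fast}\\
Theorem~\ref{thm:finite} & Lemmas~\ref{lem:cluster}, \ref{lem:content} & (T3), (T4) & \ref{app:finite}\\
Theorem~\ref{thm:star} & shared unlabeled points & path coloring & \ref{app:star}\\
\bottomrule
\end{tabular}
\end{center}

\section{The topological and statistical inputs}\label{app:inputs}
Let $Y$ be a compact metric space. We use four classical facts; see \cite{Engelking}.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item $\dim Y\le D$ if and only if, for every $\eta>0$, there is a finite open cover by sets of diameter at most $\eta$ in which no point lies in more than $D+1$ sets.
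\item (Ostrand.) If $\dim Y\le D$, then for every $\eta>0$ the space is covered by $D+1$ finite families of closed sets of diameter at most $\eta$, with the sets of each family pairwise disjoint.
\item (Eilenberg--Otto.) If $\dim Y\ge m\ge1$, there are $m$ pairs $(A_i,A_i')$ of disjoint nonempty closed sets with the following property. If continuous functions $u_i$ satisfy $u_i>1/2$ on $A_i$ and $u_i<1/2$ on $A_i'$, then $u_1=\cdots=u_m=1/2$ at some point. For an $m$-cube, the pairs of opposite faces have this property (Poincar\'e--Miranda).
\item (Lebesgue.) If finitely many closed sets cover an $m$-cube and none meets two opposite faces, then some point lies in $m+1$ of them. The cube has dimension $m$.
\end{enumerate}

Haussler \cite{Haussler} proved that an $r$-separated subset of a class of VC dimension $v$ has at most $e(v+1)(2e/r)^v$ members, under any marginal. For $v\ge1$ and $0<r\le1$, a maximal such subset is therefore an $r$-net with
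\begin{equation}\label{eq:haussler}
|F|\le(30/r)^v .
\end{equation}
The following consequence of the VC--covering-number theorem of \cite{Zhang} is used only for Theorem~\ref{thm:fast}.
\begin{enumerate}[label=(Z),leftmargin=*]
\item Let $v\ge1$ and $0<\alpha,\beta<1/2$. A finite class of VC dimension at most $v$, under a known marginal, has a proper learner with unrestricted shared randomness that uses $O(v^{3/2}\log(2/\alpha)/(\alpha\beta))$ samples. Its error exceeds $\alpha$ with probability at most $\beta$, and its disagreement is at most $\beta$.
\end{enumerate}

\begin{lemma}[Net estimator]\label{lem:net}
Let $F$ be an $r$-net, and let $\hat g$ minimize the empirical error over $F$. If $n\ge3\log(|F|/\delta)/r$, then $\Pr_h[d(\hat g,h)>4r]\le\delta$ for every $h\in H$. Hence the radii $r_f=5r$ give a cloud system.
\end{lemma}
\begin{proof}
Choose $f\in F$ within $r$ of $h$. By the multiplicative Chernoff bounds, $f$ makes at least $2nr$ errors with probability at most $e^{-nr/3}$. A function farther than $4r$ from $h$ makes at most $2nr$ errors with probability at most $e^{-nr/2}$. These are at most $|F|$ events. Outside them, $d(\hat g,h)\le4r$ and $d(\hat g,f)\le5r$.
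\end{proof}

\section{The cluster learner and the dimension theorem}\label{app:dim}
We first analyze the learner of Section~\ref{sec:cluster}. Write $r_{\max}=\max_fr_f$.

\begin{lemma}[Cluster learner]\label{lem:cluster}
Suppose a cloud system has an $(L,K)$-clustering and $Kr_{\max}\le\eps/4$. Then the cluster learner has error at most $\eps$ with probability at least $1-\delta$, and disagreement at most $(L-1)/(2K)+2\delta$. If $K=1$, it is an $(L,\eps,\delta)$-list learner.
\end{lemma}
\begin{proof}
The cluster containing $\hat g$ is at graph distance zero, so some color is selected. Two clusters of one color within graph distance $s\le K-1$ of equal or adjacent vertices are at graph distance at most $2K-1$. They therefore coincide. Thus the learner is well defined, and on any one cloud its output is determined by the selected color.

Fix a target $h$ and a cloud $B=B_f$ satisfying \eqref{eq:cloud}. Every edge of $\Gamma$ has length at most $2r_{\max}$. If $\hat g\in B$, the distance from the output to $h$ is at most
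\[
2r_{\max}+2(K-1)r_{\max}+\eps/2\le\eps .
\]
At most $L$ outputs arise from $B$. This proves the accuracy and list assertions.

Let $\phi_i(g)$ be the graph distance from $g$ to the union of the clusters of color $i$, possibly infinite. Say that $i$ \emph{splits} the seed $s$ if $\phi_i\le s$ holds at some but not all points of $B$. Since $B$ is a clique, $\phi_i$ is either constant on $B$ or takes two consecutive integer values there. Each color therefore splits at most one seed.

Suppose seed $s$ selects exactly $j_s+1$ colors as $\hat g$ ranges over $B$. Let $i$ be one of them other than the largest, so that $i\le L-1$. Then $\phi_i\le s$ where $i$ is selected, and $\phi_i>s$ where the largest is selected. Thus $i$ splits $s$. It follows that $\sum_sj_s\le L-1$.

Condition on $s$ and on both estimates lying in $B$. The two outputs are independent and identically distributed on at most $j_s+1$ values. They differ with probability at most $j_s/(j_s+1)\le j_s/2$. Average over $s$, and add $2\delta$ for the event that an estimate leaves $B$.
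\end{proof}

\begin{proof}[Upper bounds in Theorem~\ref{thm:dim}]
Let $D<\infty$ and apply (T2) to $\Hb$ with $\eta=\eps/2$. By compactness, there is a $\gamma>0$ such that distinct sets in one family are at distance at least $\gamma$. Use Lemma~\ref{lem:net} with $r=\min\{\gamma,\eps\}/(20K)$. Assign each net point to one closed set containing it, and color the resulting clusters by family.

Edges of $\Gamma$ have length at most $10r$. A path with fewer than $2K$ edges thus has length below $\gamma$, so we have a $(D+1,K)$-clustering. Also $5Kr\le\eps/4$. Lemma~\ref{lem:cluster} gives list size $D+1$ when $K=1$, and disagreement $D/(2K)+2\delta$ in general. If $2\rho K>D$, decreasing $\delta$ brings this below $\rho$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:dim}(a)]
Take an $(L,\eps,\delta)$-list learner with $\delta<1/(L+1)$, and choose $\theta$ with $\delta<\theta<(1-\delta)/L$. For each Boolean function $f$, put
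\[
U_f=\{h\in\Hb:\Pr\nolimits_h[A(S)=f]>\theta\}.
\]
These sets are open by \eqref{eq:tv}. Each target in $H$ has an output of probability at least $(1-\delta)/L$. Density of $H$ and \eqref{eq:tv} then show that the sets cover $\Hb$.

If $h\in H\cap U_f$, then $f\in\mathcal L(h)$, because $f$ has probability greater than $\delta$. Every nonempty open subset of $\Hb$ contains a member of $H$. Hence no $L+1$ of the sets have a common point, and each has diameter at most $2\eps$. Pass to a finite subcover. If such learners exist for all $\eps$, (T1) gives $D\le L-1$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:dim}(b)]
Suppose $2\rho K<D$, and put $m=\min\{D,K\}\ge1$. Take $m$ pairs $(A_i,A_i')$ from (T3). Choose $\eps$ so that $d(A_i,A_i')>4\eps$ for every $i$. Given a seed learner with $\delta<1/(2K)$, define continuous functions on $\Hb$ by
\[
u_i(h)=\Pr\nolimits_h\bigl[d(A(S;i-1),A_i)<2\eps\bigr],\qquad 1\le i\le m .
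\]
Each seed has failure probability at most $K\delta<1/2$ at every target in $H$. Thus $u_i\ge1-K\delta$ at targets less than $\eps$ from $A_i$, and $u_i\le K\delta$ at targets less than $\eps$ from $A_i'$. By density, the same bounds hold on $A_i$ and $A_i'$. By (T3), all the $u_i$ equal $1/2$ at some $h^*\in\Hb$.

Two outputs differ whenever exactly one of them satisfies the event defining $u_i$. Therefore
\begin{equation}\label{eq:split}
\rho\ge\frac1K\sum_{i=1}^m2u_i(h)\bigl(1-u_i(h)\bigr)\qquad(h\in H).
\end{equation}
Letting $h\to h^*$ gives $2\rho K\ge m$. This contradicts $2\rho K<D$ and $\rho<1/2$.
\end{proof}

\section{Minimum separators and the VC bound}\label{app:width}
This appendix constructs the clusterings for Theorems~\ref{thm:vc} and~\ref{thm:finite}.

\begin{lemma}[Discrete width bound]\label{lem:width}
Let $V$ be a finite pseudometric space with numbers $a_u>0$. Join distinct $u,u'$ when $d(u,u')\le a_u+a_{u'}$. If
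\[
\sum_{u\in V}(8La_u/\Delta)^L<1,
\]
then $V$ has an $L$-coloring in which each monochromatic connected component has diameter at most $\Delta$.
\end{lemma}
\begin{proof}
Put $\ell=\Delta/(4L)$, $w_j(Z)=\sum_{u\in Z}(2a_u/\ell)^j$, and $N(x,t)=\{u\in V:d(x,u)\le t\}$. The assumption says that $w_L(V)<1$. In particular, $a_u<\ell/2$ for all $u$.

We construct $V=V_L\supseteq V_{L-1}\supseteq\cdots\supseteq V_0$ such that
\begin{equation}\label{eq:inv}
w_j\bigl(V_j\cap N(x,2j\ell)\bigr)<1\qquad\text{for all }x\in V,
\end{equation}
and the components of each $V_j\setminus V_{j-1}$ have diameter at most $\Delta$. Inequality \eqref{eq:inv} holds for $j=L$.

Given $V_j$ with $j\ge1$, call $Z\subseteq V_j$ a \emph{separator} if all components of $V_j\setminus Z$ have diameter at most $\Delta$. The set $V_j$ is one. Let $V_{j-1}$ be a separator minimizing $w_{j-1}$.

Fix $x\in V$. For $t\in[(2j-\frac32)\ell,(2j-\frac12)\ell]$, put
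\[
\Sigma_t=\{u\in V_j:|d(x,u)-t|\le a_u\}\subseteq V_j\cap N(x,2j\ell).
\]
For uniform $t$, the point $u$ lies in $\Sigma_t$ with probability at most $2a_u/\ell$. The mean of $w_{j-1}(\Sigma_t)$ is thus at most the left side of \eqref{eq:inv}. Choose $t$ with $w_{j-1}(\Sigma_t)<1$.

The set $Z=(V_{j-1}\setminus N(x,t))\cup\Sigma_t$ is a separator. To see this, let $u,u'\in V_j\setminus\Sigma_t$ lie inside and outside $N(x,t)$, respectively. Then $d(u,u')>a_u+a_{u'}$, so they are not adjacent. Each component of $V_j\setminus Z$ therefore lies on one side. An inside component has diameter at most $2t\le\Delta$. An outside component is a connected subset of $V_j\setminus V_{j-1}$, so its diameter is also at most $\Delta$.

Minimality now gives
\[
w_{j-1}\bigl(V_{j-1}\cap N(x,t)\bigr)\le w_{j-1}(\Sigma_t)<1 .
\]
Since $t\ge2(j-1)\ell$, this proves \eqref{eq:inv} for $j-1$.

The weight $w_0$ counts points, so \eqref{eq:inv} forces $V_0=\emptyset$. Give $V_j\setminus V_{j-1}$ color $j$.
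\end{proof}

\begin{lemma}[Clustering clouds of unequal radii]\label{lem:content}
Suppose that every $V\subseteq F$ with pairwise disjoint clouds satisfies
\begin{equation}\label{eq:content}
\sum_{u\in V}r_u^L<\Bigl(\frac{\eps}{224LK}\Bigr)^L .
\end{equation}
Then $Kr_{\max}<\eps/224$, and an $(L,K)$-clustering exists.
\end{lemma}
\begin{proof}
Singletons give the bound on $r_{\max}$. Select disjoint clouds greedily in order of decreasing radius, and let $V$ be their centers. Every cloud $B_f$ meets some $B_u$ with $u\in V$ and $r_u\ge r_f$.

For $g\in F$, let $c(g)$ be a center $u\in V$ of largest radius subject to $d(g,u)\le5Kr_u$. Such a center exists, by the preceding property applied to $B_g$. Apply Lemma~\ref{lem:width} to $V$ with $a_u=7Kr_u$ and $\Delta=\eps/4$. Its assumption is \eqref{eq:content}. The clusters are the nonempty preimages under $c$ of the monochromatic components, with their colors. Each has diameter at most $\eps/4+10Kr_{\max}\le\eps/2$.

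Suppose $g,g'$ are joined in $\Gamma$ by a path of $m$ edges, where $1\le m\le2K-1$. For each edge choose a cloud containing it, and let $B_f$ have the largest radius among these. Then $d(g,g')\le4Kr_f$. Choose $u\in V$ with $B_u\cap B_f\ne\emptyset$ and $r_u\ge r_f$. Both $g$ and $g'$ are within
\[
2(m-1)r_f+2r_f+r_u\le5Kr_u
\]
of $u$. Hence $r_{c(g)},r_{c(g')}\ge r_f$, and
\[
d(c(g),c(g'))\le5Kr_{c(g)}+4Kr_f+5Kr_{c(g')}\le a_{c(g)}+a_{c(g')}.
\]
The two centers are equal or adjacent. If they have the same color, then $g$ and $g'$ lie in the same cluster.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Use an $r$-net satisfying \eqref{eq:haussler} and the cloud system of Lemma~\ref{lem:net}. Since $v<L$ and $150\cdot224<2^{16}$,
\[
\sum_{f\in F}r_f^L\le30^v5^Lr^{L-v}\le\Bigl(\frac{150\eps}{2^{16}LK}\Bigr)^L<\Bigl(\frac\eps{224LK}\Bigr)^L .
\]
Lemmas~\ref{lem:content} and~\ref{lem:cluster} give the guarantees. Taking $L=v+1$ in Theorem~\ref{thm:dim}(a) gives $D(H,p)\le v$.

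For equality, let $p$ be uniform on $\{1,\ldots,v\}\times(0,1]$. For $t\in[0,1]^v$, let $h_t(i,x)=1$ exactly when $x\le t_i$. One point from each interval can be shattered, while two points of one interval cannot. The VC dimension is therefore $v$. Since $d(h_t,h_{t'})=\|t-t'\|_1/v$, the space $\Hb$ is a $v$-cube.
\end{proof}

\section{Subsampling seeds}\label{app:fast}
\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Put $t=v/(\rho K)\le1/4$. For a number $\Lambda\ge1$ chosen below, let $\alpha=\eps/4$ and $\beta=\rho/(4e\Lambda)$. The sample size in (Z) can be taken to be $n_1=\lceil C_1\Lambda n_0\rceil$, for an absolute constant $C_1\ge1$.

Let $r=\rho/(12n_1)$, so that $r\le\eps/4$. Since $1/\rho\le n_0$, \eqref{eq:haussler} gives an $r$-net with
\[
|F|\le(C_2\Lambda n_0^2)^v
\]
for an absolute constant $C_2\ge1$. Choose $\Lambda=2(C_2n_0^2)^{4t}$. Then $n_1=O(n_0^{1+8t})$. Because $1/(2t)\ge1+1/(4t)$,
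\begin{equation}\label{eq:union}
\Lambda^{\rho K/2}=\Lambda^{v/(2t)}\ge\Lambda^v\Lambda^{v/(4t)}>|F| .
\end{equation}

Apply (Z) to the finite class $F$. For a target $f\in F$ and a seed $\omega$, let $Z_f(\omega)$ be the conditional probability that two runs disagree or that the first has error above $\eps/4$. Its mean is at most $2\beta$. For independent seeds $\omega_1,\ldots,\omega_K$, the Chernoff bound for $[0,1]$-valued variables gives
\[
\Pr\Bigl[\sum_sZ_f(\omega_s)\ge\frac{\rho K}2\Bigr]\le\Bigl(\frac{4e\beta}\rho\Bigr)^{\rho K/2}=\Lambda^{-\rho K/2}.
\]
By \eqref{eq:union}, some $K$ seeds make the average of $Z_f$ at most $\rho/2$ for every $f\in F$. Fix them. Let $b$ be the output obtained with a uniformly chosen one.

For a target $h\in H$, compare with a net point within distance $r$, using \eqref{eq:tv} for the $2n_1$ examples of both runs. Except with probability $\rho/2+2n_1r=2\rho/3$, the runs obtain the same $b$, and $d(b,h)\le\eps/2$.

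On fresh examples, apply Lemma~\ref{lem:net} to an $\eps/16$-net with failure probability $\min\{\delta,\rho/6\}$. This takes $O(n_0+\log(1/\delta)/\eps)$ samples and, on success, gives $d(\hat g,h)\le\eps/4$. Return $b$ if $d(b,\hat g)\le3\eps/4$, and return $\hat g$ otherwise.

Whenever $\hat g$ succeeds, the final error is at most $\eps$. If it succeeds in both runs and the event of the earlier comparison holds, both runs return the same $b$. The disagreement is thus at most $2\rho/3+2\cdot\rho/6=\rho$.
\end{proof}

\section{Finite classes: matching upper and lower bounds}\label{app:finite}
\begin{proof}[Upper bounds in Theorem~\ref{thm:finite}]
Put $a=2L+\log(2/\delta)$ and $\psi(j)=(a+2\log j)/n$. For $h\in H$, let $m_h$ be the largest $j$ such that at least $j$ hypotheses are within distance $\psi(j)$ of $h$. The value $j=1$ qualifies. Take $F=H$ and $r_h=\psi(m_h)$, so that $|B_h|\ge m_h$.

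Order $H$ by distance from the target $h$. A hypothesis outside $B_h$ has some rank $j>m_h$. By maximality of $m_h$, its distance from $h$ exceeds $\psi(j)$. The probability that any such hypothesis is consistent with the sample is at most
\[
\sum_{j\ge1}e^{-n\psi(j)}=e^{-a}\sum_{j\ge1}j^{-2}\le\delta .
\]
The first consistent hypothesis therefore gives a cloud system.

Since $1+x\le e^x$ and $a\ge2L$,
\[
\psi(j)^L\le(a/n)^Lj^{2L/a}\le(a/n)^Lj .
\]
Disjoint clouds contain at most $M$ hypotheses in total, so their radii satisfy $\sum r_u^L\le M(a/n)^L$. Thus \eqref{eq:content} holds when $n\ge225LKaM^{1/L}/\eps$. Apply Lemmas~\ref{lem:content} and~\ref{lem:cluster}. For (a), take $K=1$. For (b), replace $\delta$ by $\delta'$.
\end{proof}

Both lower bounds use a product of threshold chains, as in \cite{Zhang}. The domain has points $(i,x)$, for $1\le i\le L$ and $1\le x\le k$, each of mass $3\eps/k$. One further point carries the remaining mass and is always labeled zero. For $z\in\{0,\ldots,k\}^L$, let $h_z(i,x)=1$ exactly when $x\le z_i$. This class has at most $M$ members and VC dimension $L\le v$.

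Identify the targets with the integer points of $[0,k]^L$. Targets on opposite faces are at distance at least $3\eps$. The vertices of a unit cube agree outside $L$ domain points, whose total mass is $3L\eps/k\le1/2$.

\begin{proof}[Lower bound in Theorem~\ref{thm:finite}(a)]
Put $\theta=(1-3L\eps/k)^n$, and suppose that $\theta>(L+1)\delta$. For a unit cube $C$, condition on the sample avoiding its $L$ domain points. This event has probability $\theta$. The conditional law $Q_C$ of the output is the same for all vertices of $C$.

For any such vertex $z$, we have $\theta\,Q_C(\mathcal L(h_z))\ge\theta-\delta$. Some function $f_C$ therefore satisfies
\[
\theta\,Q_C(f_C)\ge(\theta-\delta)/L>\delta .
\]
It has probability greater than $\delta$ under every vertex of $C$, so it belongs to all their lists.

For each function $f$, take the union of the closed unit cubes with $f_C=f$. No union meets two opposite faces, since $f$ would then be within $\eps$ of two targets at distance at least $3\eps$. By (T4), some $L+1$ unit cubes with distinct functions have a common point. Their intersection is a common face, so they share a vertex. The list of that vertex has at least $L+1$ members, a contradiction.

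Hence $(L+1)\delta\ge\theta\ge e^{-6L\eps n/k}$, which is the stated bound.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:finite}(b)]
Since $L-1<2\rho K<K$, we have $L\le K$. For $1\le i\le L$, let $u_i(z)$ be the probability, under $h_z$, that $A(S;i-1)$ is within $\eps$ of some target whose $i$th coordinate is zero. Each seed fails with probability below $1/2$. Thus $u_i>1/2$ when $z_i=0$, and $u_i<1/2$ when $z_i=k$.

Extend each $u_i$ multilinearly over the unit cubes. By (T3), all the extensions equal $1/2$ at a point of some unit cube $C$. By \eqref{eq:tv}, the values of $u_i$ at the vertices of $C$ differ by at most $\xi=3L\eps n/k$. Any vertex $z$ of $C$ therefore has $|u_i(z)-1/2|\le\xi$ for every $i$. As in \eqref{eq:split},
\[
\rho\ge\frac LK\Bigl(\frac12-2\xi^2\Bigr).
\]
Solving for $\xi$, and then for $n$, completes the proof.
\end{proof}

\section{The sliding-path obstruction}\label{app:star}
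\begin{proof}[Proof of Theorem~\ref{thm:star}]
\emph{The class.} Put $c_{3R}=(2R+1)^{2R+1}$, and let $c_t=2^{c_{t+1}}$ for $1\le t<3R$. For $c,g\ge4$, the construction of Erd\H os \cite{Erdos} gives a graph with chromatic number above $c$, girth above $g$, and at most $c^{O(g)}$ vertices. Take such a graph with $c=c_1$ and $g=2R$, on the vertex set $\{1,\ldots,N\}$.

A \emph{$t$-path} is a path with $t$ vertices in increasing order. Let $H$ consist of the indicators of $R$-paths, let $p$ be uniform, and put $\eps=\eps_R=R/(2N)$. Since $c_1\le N\le c_1^{O(R)}$, assertion (a) holds.

Suppose $x<y<z$ were shattered. One $R$-path would contain all three points, and another would contain $x,z$ but not $y$. Their segments from $x$ to $z$ would be distinct, creating a cycle of length less than $2R$. Hence $\VC(H)\le2$.

\emph{Heavy outputs.} Under either kind of learner in (b), each target $W$ has an $\eps$-accurate output $o(W)$ of probability at least $1/(2L)$. For a list learner this is immediate. For a seed learner, the two runs agree on an accurate output with probability at least $1/2$. The same holds conditionally on some seed. Given that seed, the squared probabilities of accurate outputs sum to at least $1/2$, so one of them has probability at least $1/2$. Fix a choice of $o(W)$ for every $W$.

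Suppose that $n\le N/(32L^2)=R/(64L^2\eps)$. Along a longer increasing path, let $W_0,W_1,\ldots$ be the consecutive windows of $R$ vertices, and write $o_i=o(W_i)$. For $i\le4L$ we have $n\,d(W_0,W_i)\le8Ln/N\le1/(4L)$. By \eqref{eq:tv}, each of $o_0,\ldots,o_{4L}$ has probability at least $1/(4L)$ under $W_0$. These $4L+1$ functions cannot all be distinct. Therefore
\begin{equation}\label{eq:repeat}
o_j=o_{j+q}\quad\text{for some }j\ge0\text{ and }q\ge1\text{ with }j+q\le4L\le R .
\end{equation}

\emph{A coloring.} Call a coloring of the $t$-paths \emph{proper} if the initial and final $t$-paths of every $(t+1)$-path receive different colors. Color each $3R$-path by the pattern of equalities among $o_0,\ldots,o_{2R}$. This uses at most $c_{3R}$ colors.

This coloring is proper. Otherwise, along some $(3R+1)$-path, $o_i=o_{i'}$ would be equivalent to $o_{i+1}=o_{i'+1}$ for all $0\le i,i'\le2R$. By \eqref{eq:repeat}, we would have $o_i=o_{i+q}$ whenever $i\ge0$ and $i+q\le2R$. Some multiple $m$ of $q$ lies in $[R,2R]$, so $o_0=o_m$. But $W_0$ and $W_m$ are disjoint and hence at distance $4\eps$. No function is within $\eps$ of both.

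A proper coloring of the $(t+1)$-paths with $c$ colors gives a proper coloring of the $t$-paths with $2^c$ colors. Color each $t$-path by the set of colors of its forward extensions. If $P,P'$ are the initial and final parts of $Q$, then the color of $Q$ belongs to the set for $P$. By properness, it does not belong to the set for $P'$. Iterating down to $t=1$ properly colors the graph with $c_1$ colors. This contradiction proves (b).

\emph{Unlimited randomness.} Hanneke's deterministic learner \cite{Hanneke} has error at most $\eps$, with probability at least $7/8$, from $m'=O(1/\eps)$ examples in VC dimension two. Let the shared seed consist of $m'$ independent unlabeled points. Label them with the one-inclusion predictor trained on $n=16m'$ examples, whose expected error is at most $2/(n+1)$ \cite{HLW}. All these labels are correct with probability at least $7/8$. Run Hanneke's learner on them, returning a fixed function if they are not realizable. The failure probability and the disagreement are each at most $1/4$, which proves (c).
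\end{proof}

\end{document}
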